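# The Sample Complexity of the Chow–Liu Estimator for Prediction in Tree Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chow–Liu algorithm computes a maximum likelihood tree Ising model. Bresler and Karzand proved that its pairwise marginals are $\eta$-accurate after $O((\eta^{-2}+e^{2\beta})\ln p)$ samples, where $p$ is the number of variables and $\beta$ bounds the interactions. A different algorithm is known to avoid the term $e^{2\beta}$. We show that maximum likelihood cannot avoid it, even when the data come from a tree model. Up to absolute constants, the number of samples needed for all maximum likelihood trees to be $\eta$-accurate is
$$\eta^{-2}\ln p+e^{2\beta}\ln\bigl(1+p\,\eta^{-1/3}e^{-2\beta}\bigr).$$
For unrestricted interactions this becomes $\eta^{-2}\ln p+p\,\eta^{-1/3}$. We also show that every rule for choosing among the maximizers needs $\Omega(\min\{e^{2\beta},\sqrt p\})$ samples at a fixed accuracy, whereas the minimax sample size is $\Theta(\ln p)$.

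## 1. Introduction

Tree-structured graphical models are popular because both fitting and inference are tractable. The standard fitting procedure is that of Chow and Liu [5], who observed that the likelihood is maximized by a spanning tree computation. The fitted model is often used to predict one variable from a few others. For this purpose its low-order marginals must be accurate, while the tree itself may be wrong.

Bresler and Karzand [4] formalized this requirement for Ising models without external field. They proved that the Chow–Liu estimator has $\eta$-accurate pairwise marginals after $O((\eta^{-2}+e^{2\beta})\ln p)$ samples. They also proved that every estimator needs $\Omega(\eta^{-2}\ln p)$ samples, and conjectured that this is the minimax rate. Boix-Adserà, Bresler and Koehler [3] attained that rate with a new algorithm, Chow–Liu++. They further showed that the original algorithm can fail under misspecification, using a distribution that is close to a tree model but is not one.

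These results leave open how maximum likelihood behaves when the model is correct. In the global total variation distance, the Chow–Liu algorithm is optimal without assumptions on the interactions, but that task requires order $p\ln p$ samples [2, 3, 6]. For prediction with unrestricted interactions, its sample complexity could therefore have been anywhere between $\ln p$ and $p\ln p$. We know of no earlier lower bound in the well-specified case beyond the minimax one.

We determine this sample complexity up to absolute constants, jointly in $p$, $\beta$ and $\eta$, for the guarantee that covers every maximizer of the likelihood. The bound of [4] turns out to be tight when $e^{2\beta}\le p^{0.99}$, and we improve it for very strong interactions. Since the likelihood can have many maximizers, we also prove a polynomial lower bound that holds for all of them simultaneously.

The errors come from coincidences in the data. The endpoints of a very strong edge disagree in only a few samples. When two nearby edges happen to disagree in the same sample, the two disagreements cancel and create a spurious short connection. Each such connection has a negligible effect, but a spanning tree can chain many of them together. Our lower bounds construct these chains, and our upper bound counts them.

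Section 2 describes the edges that a maximum likelihood tree can contain. Section 3 establishes the sample complexity, and Section 4 treats arbitrary tie-breaking. Section 5 concludes, and Appendix A proves the preliminary lemmas.

## 2. Preliminaries

Throughout, $p\ge3$, the sample size is $n$, and $B=e^{2\beta}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.1. Tree models and the prediction loss

A model $P$ consists of a tree $T$ on $p$ vertices and a correlation $\mu_e=\tanh\theta_e$ for each edge. The variables $X_v\in\{\pm1\}$ are unbiased. The products $X_uX_v$ over the edges $e=uv$ of $T$ are independent, with means $\mu_e$. If $\pi(u,v)$ is the edge set of the path from $u$ to $v$ in $T$, then
$$\mu_{uv}:=\mathbb E X_uX_v=\prod_{e\in\pi(u,v)}\mu_e .$$
Let $\mathcal P(p,\beta)$ be the class of models with $|\theta_e|\le\beta$ for all $e$.

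Following [4], the *loss* of a fitted model with correlations $\tilde\mu_{uv}$ is the largest total variation error of a pairwise marginal, namely $\frac12\max_{u,v}|\tilde\mu_{uv}-\mu_{uv}|$.

### 2.2. Chow–Liu trees

Let $\hat\mu_{uv}$ be the empirical correlations. A *Chow–Liu tree* $\hat T$ is any maximum spanning tree for the weights $|\hat\mu_{uv}|$. Its fitted correlation $\tilde\mu_{uv}$ is the product of $\hat\mu_f$ over the path from $u$ to $v$ in $\hat T$. These are the maximum likelihood models, with correlations $\pm1$ allowed. Kruskal's algorithm returns a Chow–Liu tree for any ordering of tied weights.

We use the classical bottleneck property of spanning trees, which also underlies single linkage clustering [7, 8].

**Fact 2.1.** *The minimum of $|\hat\mu|$ along the path from $u$ to $v$ in a Chow–Liu tree is at least its minimum along any walk from $u$ to $v$ in the complete graph.*

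### 2.3. Flip sets

Changing the signs of variables affects neither the Chow–Liu trees nor their losses, so we assume $\mu_e\ge0$. Put $q_e=(1-\mu_e)/2$. Then $|\theta_e|\le\beta$ means $q_e\ge1/(1+B)$.

The *flip set* $F_{uv}\subseteq[n]$ consists of the samples in which $X_u\ne X_v$. We write $d(u,v)=|F_{uv}|$, so that $\hat\mu_{uv}=1-2d(u,v)/n$. For $e\in T$ and $i\in[n]$, the events $i\in F_e$ are independent and have probabilities $q_e$. The set $F_{uv}$ is the symmetric difference of the sets $F_e$ along $\pi(u,v)$.

The *length* of $e\in T$ is $\ell_e=|F_e|$. Two edges *collide* if their flip sets intersect. For $A\subseteq T$, define
$$q(A)=\sum_{e\in A}q_e,\qquad \ell(A)=\sum_{e\in A}\ell_e,\qquad r(A)=\ell(A)-\Bigl|\bigcup_{e\in A}F_e\Bigr| .$$
Counting the samples that are flipped exactly once along a path gives
$$d(u,v)\ge\ell(\pi(u,v))-2r(\pi(u,v)).\tag{1}$$

### 2.4. The edges of a Chow–Liu tree

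Put $\varepsilon=\sqrt{(\ln p)/n}$. In this subsection we assume that $\varepsilon$ is below a sufficiently small absolute constant. In particular, $n$ is large.

**Lemma 2.2.** *There is an absolute constant $C_0\ge1$ such that the following hold with probability at least $1-p^{-5}$, for all $u\ne v$ and all $e\in\pi=\pi(u,v)$.*

*(a) $|\hat\mu_{uv}-\mu_{uv}|\le C_0\varepsilon$.*

*(b) With $\omega=\prod_{g\in\pi\setminus e}\mu_g$, we have $|\hat\mu_e-\hat\mu_{uv}-\mu_e(1-\omega)|\le C_0(\varepsilon\sqrt{1-\omega}+\varepsilon^2)$.*

*(c) For $A=\pi$ and $A=\pi\setminus e$, we have $\frac12nq(A)-C_0\ln p\le\ell(A)\le2nq(A)+C_0\ln p$.*

*(d) If $\mu_g>1/2$ for all $g\in\pi$, then $\bigl|\sum_{g\in\pi}(\hat\mu_g-\mu_g)/\mu_g\bigr|\le C_0\varepsilon(1+q(\pi))$.*

Call $e\in T$ *weak* if $\mu_e\le1/2$, *strong* if $\mu_e>1-\varepsilon$, and *medium* otherwise.

An edge $f=uv$ of a Chow–Liu tree is *visible* if $|\hat\mu_f|\ge11C_0\varepsilon$. Its *core* is a longest edge of $\pi(f)=\pi(u,v)$, chosen by a fixed rule. The remaining edges of $\pi(f)$ form its *fringe*. Let $x_f$ be the total length of the fringe, and let $\omega_f$ be the product of $\mu_g$ over the fringe. A visible edge with $x_f>0$ is a *shortcut*.

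**Lemma 2.3.** *On the event of Lemma 2.2, every visible edge $f$ with core $e$ satisfies*
$$\mu_e\ge10C_0\varepsilon,\qquad 0<\hat\mu_e\le\hat\mu_f,\qquad|\hat\mu_f-\mu_e|\le C_0\varepsilon,\qquad 1-\omega_f\le\frac{4C_0^2\varepsilon^2}{\mu_e^2}\le\frac1{25}.$$
*If $e$ is not weak, then the fringe consists of strong edges, $q(\pi(f)\setminus e)\le16C_0^2\varepsilon^2$, and $x_f\le C\ln p$.*

The inequality $\hat\mu_e\le\hat\mu_f$ says that $d(u,v)\le\ell_e$. Together with (1), it gives
$$x_f\le2r(\pi(f)).\tag{2}$$
Thus every shortcut requires a collision on its path. Set $K=80$.

**Lemma 2.4.** *Suppose $p\le n^3$. On the event of Lemma 2.2, and outside a further event of probability $2/n$, every visible edge with a strong core has $x_f\le K$.*

**Lemma 2.5.** *On the event of Lemma 2.2, a weak edge is the core of at most one visible edge of a given Chow–Liu tree. If the conclusion of Lemma 2.4 holds, the same is true of every edge of length greater than $2K$. This includes all medium edges.*

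## 3. Sample complexity of the Chow–Liu estimator

Let $N(p,\beta,\eta)$ be the least $N$ such that, for every $n\ge N$ and every $P\in\mathcal P(p,\beta)$, with probability at least $3/4$ all Chow–Liu trees have loss at most $\eta$.

**Theorem 3.1.** *For $p\ge C$, $\beta\ge1$ and $0<\eta\le c$,*
$$N(p,\beta,\eta)\asymp\frac{\ln p}{\eta^2}+B\ln\Bigl(1+\frac{p}{\eta^{1/3}B}\Bigr),$$
*where the implied constants are absolute.*

For $B\le p^{0.99}$ the right side has order $(\eta^{-2}+B)\ln p$. For $B\ge p\eta^{-1/3}$ it has order $\eta^{-2}\ln p+p\eta^{-1/3}$. We write $z=p/(\eta^{1/3}B)$ and use the elementary inequalities
$$\frac z{1+z}\le\ln(1+z)\le\frac z{\sqrt{1+z}} .\tag{3}$$

### 3.1. The lower bound

The example is a tree of depth two on which a Chow–Liu tree can contain a very long path.

**Proposition 3.2.** *Suppose $\eta\le c$, $B\ge1/\eta$ and $C/\eta\le n\le cB\ln(1+z)$. For some $P\in\mathcal P(p,\beta)$, with probability at least $1-6\exp(-\eta n)$ there is a Chow–Liu tree with loss at least $2\eta$.*

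*Proof.* We need one occupancy estimate. Draw $R\le n$ independent uniform elements of $[n]$, and fix a target set of size $y$. Until half the targets have been hit, each draw hits a new one with probability at least $y/(2n)$. Chernoff's inequality therefore gives
$$\Pr\Bigl(\text{fewer than }\frac{Ry}{4n}\text{ distinct targets are hit}\Bigr)\le\exp\Bigl(-\frac{Ry}{16n}\Bigr).\tag{4}$$

*The model.* Put $m=\lceil2\eta n\rceil$ and $M=3m$. Let $R=mx$ be the least multiple of $m$ with $R^3\ge1024Mn^2$. For small $\eta$ we have $4M\le n$ and $25M\le R\le C\eta^{1/3}n\le n$.

Let $q=\max\{1/n,1/(1+B)\}$, so that $q\le\eta$. An edge with flip probability $q$ has length one with probability
$$\gamma=nq(1-q)^{n-1}\ge\exp(-2-2n/B).$$
Attach $\lceil16M/\gamma\rceil$ *hubs* and $\lceil2R/\gamma\rceil$ leaves to a root $o$. Attach $\lceil x/\gamma\rceil$ leaves to each hub. Give all these edges flip probability $q$.

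This uses at most $CR/\gamma^2\le C\eta^{1/3}n\exp(4n/B)$ vertices. If $n\le cB\ln(1+z)$ with $c\le1/8$, then (3) gives $n\exp(4n/B)\le cBz=cp\eta^{-1/3}$. The construction therefore fits when $c$ is small. Attach any remaining vertices with correlation zero.

*Labels.* If the edge from a vertex to its parent has flip set $\{i\}$, call $i$ the *label* of that vertex. Given the edge lengths, the labels are independent and uniform.

A binomial variable is at least the integer part of its mean with probability at least $1/2$. So each hub, independently with probability at least $\gamma/2$, has a label and at least $x$ labelled leaves. By Chernoff's inequality and (4), the following hold except with probability $4\exp(-M/4)$:

- There are $M$ such hubs with distinct labels. We retain them, together with $x$ labelled leaves of each.
- The labels of the leaves of $o$ include a set $D$ of size at least $R/8$ that contains no label of a retained hub.

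These choices do not depend on the labels of the retained leaves. Say that a retained hub *carries* $i\in D$ if one of its retained leaves has label $i$.

Fix two disjoint sets of $m$ retained hubs. Each set has $R$ retained leaves. By (4), the first set carries at least $R^2/(32n)$ labels, and the second carries at least $R^3/(128n^2)\ge8M$ of those, except with probability $2\exp(-2M)$. There are at most $3^M$ choices of the two sets. With total failure probability at most $6\exp(-M/4)$, any two such sets therefore carry at least $8M$ common labels.

*A long chain.* We adapt the depth-first search argument of [1]. Maintain a stack, a set of unvisited retained hubs, and a set of finished hubs. Repeat the following step:

- If the stack is empty, push an unvisited hub.
- If its top and an unvisited hub carry a common unused label, push that hub and mark this label as used.
- Otherwise, move the top to the finished set.

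At some moment the unvisited and finished sets have equal size. Every label carried by both has been used, and fewer than $M$ labels are ever used. Both sets thus have fewer than $m$ elements, so the stack has more than $m$ hubs.

Represent a vertex $v$ by $F_{ov}$. Consecutive hubs on the stack, with labels $a,a'$ and connecting label $i$, give five vertices with sets
$$\{a\},\quad\{a,i\},\quad\{i\},\quad\{a',i\},\quad\{a'\}.$$
Concatenating these gives a path with at least $4m$ edges, each of empirical correlation $1-2/n$. The data vectors at its vertices are pairwise neither equal nor opposite. Run Kruskal's algorithm first on the pairs with $|\hat\mu|=1$, and then on the edges of this path. It accepts the whole path.

The endpoints are hubs, so their true correlation is $(1-2q)^2\ge1-4\eta$. Their fitted correlation is at most $(1-2/n)^{4m}\le\exp(-16\eta)\le1-8\eta$. The loss is at least $2\eta$. ∎

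### 3.2. Counting shortcuts

The vertices whose data vectors agree up to sign form a subtree of any Chow–Liu tree. Replacing this subtree by another tree on the same vertices does not change the fitted correlations. We may therefore assume that $\hat T$ contains every edge of $T$ of length zero.

Call $e\in T$ *tiny* if $1\le\ell_e\le2K$, and let $t$ be the number of tiny edges. Call a path in $\hat T$ *firm* if all its edges are visible and none has a weak core.

For any path $\Pi$ from $u$ to $v$ in $\hat T$, concatenating the paths $\pi(f)$ for $f\in\Pi$ gives a walk in $T$, which we call the *walk of $\Pi$*. It crosses an edge an odd number of times exactly when that edge lies in $\pi(u,v)$.

**Lemma 3.3.** *Suppose $p\le n^3$. Outside an event of probability $1/10$, the following holds whenever $t\le n$ and the conclusions of Lemmas 2.2–2.5 hold. Let $\Pi$ be a firm path from $u$ to $v$ in any Chow–Liu tree as above, and put $s=q(\pi(u,v))$. If $\Pi$ has $S$ shortcuts with strong cores and $h$ shortcuts with medium cores, then*
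$$S+h\ln p\le C\bigl(n\varepsilon(1+s)+t^3/n^2\bigr).$$

The term $t^3/n^2$ is the source of the exponent $1/3$ in Theorem 3.1. Tiny edges have about $t^2/n$ collisions, but a long chain needs collisions that are connected to one another, and these are less frequent.

*Proof.* Condition on all edge lengths, with $t\le n$. The flip sets are then independent uniform subsets of the prescribed sizes. Two edges $e,e'$ collide with probability at most $\ell_e\ell_{e'}/n$.

Contract the length-zero edges of $T$ in both trees. Every edge of $\Pi$ is now either an edge of $T$ or a shortcut. Write $S=S_1+S_2+S_3$, according to whether the core is non-tiny and outside $\pi(u,v)$, non-tiny and in $\pi(u,v)$, or tiny.

**Step 1: bounds on $h$ and $S_1$.** A medium edge occurs in no fringe of $\Pi$, and is a core at most once. The $h$ medium cores therefore lie in $\pi(u,v)$. Each has $q_e\ge\varepsilon/2$, so $h\ln p\le2n\varepsilon s$.

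A core counted by $S_1$ is crossed at least twice by the walk, but only once as a core. It is too long to lie in the fringe of a shortcut with a strong core. It thus lies in one of the other $h$ fringes, which gives $S_1\le Ch\ln p$.

**Step 2: a bound on $S_2$.** Consider the forest of tiny edges. For a non-tiny edge $g$, let $A_g$ be the edge set of the two components of this forest at the ends of $g$. Call $g$ *exposed* if two edges of $A_g\cup\{g\}$ collide. By (2) and Lemma 2.4, every core counted by $S_2$ is exposed. Moreover,
$$\Pr(g\text{ is exposed})\le\min\Bigl\{1,\;C\,\frac{\ell_g|A_g|+|A_g|^2}{n}\Bigr\}\le C\Bigl(\sqrt{\frac{\ell_g|A_g|}{n}}+\frac{|A_g|}{\sqrt n}\Bigr).$$
Along a fixed path $\pi$ of $T$ we have $\sum_g|A_g|\le2t\le2n$. By Cauchy–Schwarz, the expected number of exposed edges on $\pi$ is at most $C(\sqrt{\ell(\pi)}+\sqrt n)$.

Number the non-tiny edges along $\pi$. The exposure events with odd indices involve disjoint sets of edges, and so do those with even indices. Chernoff's inequality and a union bound show that, except with probability $1/20$, every path $\pi$ has at most $C(\sqrt{\ell(\pi)}+\sqrt n+\ln p)$ exposed edges. Lemmas 2.2(c) and 2.5 now give $S_2\le Cn\varepsilon(1+s)$.

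**Step 3: collisions among tiny edges.** A vertex is *heavy* if it meets more than $\sqrt n$ tiny edges. The number $H$ of heavy vertices is at most $2\sqrt n$.

The components left after deleting the heavy vertices from $T$ are called *blocks*. If exactly one edge leaves a block, that edge is its *stem*. An edge *belongs* to a block if it lies inside the block or is its stem. All other edges are *skeleton edges*.

There are at most $2H$ skeleton edges. To see this when $H\ge1$, contract each block and delete those that have a stem. The resulting tree has $H$ heavy vertices and $J$ other vertices, the latter pairwise non-adjacent and of degree at least two. Hence $2J\le H+J-1$, and the tree has fewer than $2H$ edges.

A pair of tiny edges is *rare* in either of two cases:

- It contains a skeleton edge.
- It consists of the end edges of a path of two or three tiny edges with no heavy interior vertex.

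There are at most $2Ht$ pairs of the first kind. Using degrees in the tiny forest, the two-edge paths of the second kind number at most $\sqrt n\sum_v\deg v=2t\sqrt n$. The same bound holds for three-edge paths: root the forest and charge each path to the lower endpoint of its middle edge. The expected number of colliding rare pairs is therefore at most $C\sqrt n$.

A colliding pair of tiny edges is *linked* if it contains the stem of a block, and a different colliding pair of tiny edges contains an edge belonging to that block. Choosing the second pair with its distinguished edge determines the stem. There are thus at most $t^3$ possible configurations. Two distinct pairs both collide with probability at most $(4K^2/n)^2$, even if they share an edge. The expected number of linked pairs is at most $Ct^3/n^2$.

Finally, there are at most $t^2$ paths of tiny edges. Such a path with at most $K+1$ edges has $r\ge2$ with probability at most $C/n^2$, as one sees by revealing its boundedly many flips one at a time.

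By Markov's inequality, except with probability $1/20$, there are at most $C\sqrt n$ colliding rare pairs, $Ct^3/n^2$ linked pairs, and $C$ paths of the last kind.

**Step 4: a bound on $S_3$.** If a shortcut $f$ is counted by $S_3$, then $\pi(f)$ consists of at most $K+1$ tiny edges. All but $C$ such shortcuts have $r(\pi(f))=1$. In that case (2) shows that $\pi(f)$ has two or three edges. It contains exactly one colliding pair, which we call the *pair of $f$*.

One edge of this pair is an end edge of $\pi(f)$. Thus $f$ has an endpoint among the at most four vertices of its pair. Since $\Pi$ is a path, each pair serves at most eight of its shortcuts.

Call such an $f$ *regular* if its pair is not rare and neither endpoint of $f$ is heavy. Call all other shortcuts of $\Pi$ *irregular*. Their number $I$ satisfies
$$I\le h+S_1+S_2+C\sqrt n .$$

For a regular $f$, a heavy vertex lies between the two edges of its pair, and neither is a skeleton edge. If $\pi(f)$ has two edges, or has two heavy interior vertices, then the pair consists of the stems of the blocks at the ends of $f$. Otherwise $\pi(f)$ has vertices $y,y',w,y''$ in order, with only $w$ heavy. The pair then consists of the stem $wy''$ and one of $yy'$ and $y'w$. In every case:

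- The endpoints of $f$ lie in different blocks, and one edge of its pair belongs to each.
- At least one edge of the pair is a stem.
- If only one is a stem, the two edges are not adjacent, so the pair determines $f$.

Delete the irregular shortcuts and the heavy vertices from $\Pi$. At most $I+H+1$ pieces remain. Within a piece, only regular shortcuts change the block. List these shortcuts in order, and divide the list into maximal consecutive groups with the same pair.

Consider a group that is neither first nor last in its piece. The pair of the preceding group has an edge belonging to the block where this group starts. The pair of the following group has an edge belonging to the block where it ends. If the group's own pair consists of two stems, it contains the stem of the starting block. Otherwise the group is a single shortcut, and its pair contains the stem of the starting or the ending block. Either way, the pair is linked. Therefore
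$$S_3\le I+16(I+H+1)+Ct^3/n^2 .$$
Steps 1 and 2, together with $\sqrt n\le n\varepsilon$, complete the proof. ∎

### 3.3. The upper bound

**Proposition 3.4.** *For every $n$ and every $P\in\mathcal P(p,\beta)$, with probability at least $3/4$ all Chow–Liu trees have loss at most*
$$C\Bigl(\sqrt{\frac{\ln p}{n}}+\Bigl(\frac pn\Bigr)^3\exp(-cn/B)\Bigr).$$

We first treat firm paths and then join them across weak edges. The second step follows the idea of the composition lemma in [3]: weak edges damp the errors around them.

*Proof.* We may assume that $\varepsilon$ is small. If $p>n^3$ and $n\le16C_0^2B\ln p$, the bound is trivial for small $c$, because $(p/n)^3\ge p^2$. There are thus two cases to consider: $p\le n^3$, and $n>16C_0^2B\ln p$.

*Firm paths when $p\le n^3$.* We have
$$\Pr(\ell_e\le2K)\le2^{2K}\,\mathbb E\,2^{-\ell_e}\le C\exp(-n/(4B)).$$
Hence $t\le Cp\exp(-n/(4B))$ with probability at least $19/20$. With probability at least $3/4$, the conclusions of all the preceding lemmas hold as well. It suffices to bound the loss by $C(\varepsilon+(t/n)^3)$, and we may assume that $t/n$ is small.

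Let $\Pi$ be a firm path from $u$ to $v$, and use the notation of Lemma 3.3. Put $a_f=-\ln\hat\mu_f$. Every non-weak edge $e$ has $\hat\mu_e\ge2/5$, so $a_e\le5\ell_e/n$. If $f\in\Pi$ has core $e$, then $\hat\mu_e\le\hat\mu_f\le\hat\mu_e+2x_f/n$. Consequently,
$$\Bigl|a_f-\sum_{g\in\pi(f)}a_g\Bigr|\le\frac{10x_f}{n},\qquad\sum_{f\in\Pi}x_f\le C(S+h\ln p).\tag{5}$$

Let $m_e$ be the number of times the walk of $\Pi$ crosses $e$. If $\ell_e>0$, Lemma 2.5 shows that all but at most one of these crossings occur in the fringe of a shortcut or as the tiny core of a shortcut. Using the parity of $m_e$, we obtain
$$\sum_e\bigl(m_e-\mathbf 1_{e\in\pi(u,v)}\bigr)\ell_e\le2\sum_e(m_e-1)_+\ell_e\le2\sum_{f\in\Pi}x_f+4KS.\tag{6}$$

Next put $y_e=(\hat\mu_e-\mu_e)/\mu_e$ for $e\in\pi(u,v)$. None of these edges is weak. Lemma 2.2 gives $|y_e|\le2C_0\varepsilon$ and $\sum|y_e|\le C(1+s)$. Since $|\ln(1+y_e)-y_e|\le y_e^2$, part (d) of that lemma yields
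$$\Bigl|\sum_{e\in\pi(u,v)}\ln\hat\mu_e-\ln\mu_{uv}\Bigr|\le C\varepsilon(1+s).\tag{7}$$

Combining (5)–(7) with Lemma 3.3 gives
$$|\ln\tilde\mu_{uv}-\ln\mu_{uv}|\le\Delta:=C\bigl(\varepsilon(1+s)+(t/n)^3\bigr).$$
Here $\Delta\le1+s$ and $\mu_{uv}\le\exp(-2s)$. Therefore
$$|\tilde\mu_{uv}-\mu_{uv}|\le\Delta\exp(\Delta-2s)\le E:=C\bigl(\varepsilon+(t/n)^3\bigr).\tag{8}$$

*Firm paths when $n>16C_0^2B\ln p$.* Every edge of $T$ has $1-\mu_e\ge1/B>16C_0^2\varepsilon^2$. By Lemma 2.3, all fringes on a firm path are empty. The path is then a path of $T$, and (7) gives (8) with $E=C\varepsilon$. This case uses only the event of Lemma 2.2.

*General paths.* If the path from $u$ to $v$ in $\hat T$ has an edge that is not visible, then $|\tilde\mu_{uv}|\le11C_0\varepsilon$. Fact 2.1 gives the same bound for $|\hat\mu_{uv}|$, so the error is at most $C\varepsilon$.

Otherwise, let $f_1,\dots,f_k$ be the edges of the path with weak cores, and let $g_1,\dots,g_k$ be these cores. A weak edge lies in no fringe and is a core at most once. Thus $g_1,\dots,g_k$ are exactly the weak edges of $\pi(u,v)$, in order.

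Deleting the $f_j$ leaves $k+1$ firm paths, and deleting the $g_j$ from $\pi(u,v)$ leaves $k+1$ corresponding paths of $T$. The function $1-\mu_{uv}$ satisfies the triangle inequality. So the fitted correlation across the $j$th firm path differs from the true correlation across its counterpart by at most
$$E+(1-\omega_{f_j})+(1-\omega_{f_{j+1}}),\qquad 0\le j\le k,$$
where undefined terms are omitted. Lemma 2.3 gives $|\hat\mu_{f_j}-\mu_{g_j}|\le C_0\varepsilon$ and $\mu_{g_j}(1-\omega_{f_j})\le C_0\varepsilon$.

In the product defining $\tilde\mu_{uv}$, first replace each $\hat\mu_{f_j}$ by $\mu_{g_j}$. Then replace the factor of each firm path by its true counterpart. This shows that
$$|\tilde\mu_{uv}-\mu_{uv}|\le k\bigl(\tfrac34\bigr)^{k-1}C_0\varepsilon+(k+1)2^{-k}E+2k\,2^{1-k}C_0\varepsilon\le E+C\varepsilon .\qquad\blacksquare$$

### 3.4. Proof of Theorem 3.1

For the upper bound, put $\lambda=n/B$ and suppose $\lambda\ge C'\ln(1+z)$ with $C'$ large. By (3),
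$$\Bigl(\frac pn\Bigr)^3\exp(-c\lambda)=\eta\Bigl(\frac{z\exp(-c\lambda/3)}{\lambda}\Bigr)^3\le\frac{\eta}{C'^3}.$$
If also $n\ge C'\eta^{-2}\ln p$, Proposition 3.4 gives loss at most $\eta$.

For the lower bound we use [4, Theorem 1.1]. It implies that, for $\beta\ge1$, $\eta\le1/5$ and $n\le c\eta^{-2}\ln p$, no estimator returning a tree model has loss at most $\eta$ with probability greater than $1/2$ throughout $\mathcal P(p,\beta)$. This supplies the first term.

The function $B\ln(1+z)$ increases with $B$. If $B<1/\eta$, or if $B\ln(1+z)\le C/\eta$, the second term is therefore at most a constant times the first. In the remaining case, apply Proposition 3.2 with $n=\lfloor cB\ln(1+z)\rfloor$. ∎

## 4. Failure of every maximum likelihood tree

Proposition 3.2 selects an unfavourable maximizer of the likelihood. We now give a model for which no maximizer is accurate.

**Theorem 4.1.** *If $C\ln p\le n\le\min\{B,\sqrt p/2\}$, there is a model in $\mathcal P(p,\beta)$ for which, with probability at least $0.99$, every Chow–Liu tree has loss at least $c$.*

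*Proof.* By increasing $C$, we may take $n$ as large as needed. Below, "with high probability" means with probability tending to one as $n\to\infty$.

*The model.* A *gadget* has a spine of six vertices $w,u,a,b,v,w'$, in this order. The vertex $a$ has $n$ further neighbours $y_j$, each with one leaf $y'_j$. The vertex $b$ has $n$ leaves $z_l$.

Join $n$ gadgets in series, identifying $w'$ in each with $w$ in the next. Give every edge flip probability $1/n$, which is allowed because $n\le B$. The resulting tree $T_0$ has $p_0\le4n^2\le p$ vertices. The correlation between the ends of its spine is
$$(1-2/n)^{5n}=\exp(-10)+o(1).\tag{9}$$

Attach the other $p-p_0$ vertices with correlation zero. With high probability, every pair involving one of them has $|\hat\mu|\le1/2$, while every edge of $T_0$ has length at most $C\ln n$. By Fact 2.1, every Chow–Liu tree then restricts to a Chow–Liu tree $\hat T$ on the vertices of $T_0$.

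Apply Section 2.4 to $T_0$, with $p_0$ in place of $p$. All edges of $T_0$ are strong. With high probability, every edge $f$ of every such $\hat T$ is visible and satisfies $\hat\mu_f>0$ and $x_f\le K$.

*Good gadgets.* Call a gadget *good* if both of the following hold.

1. The edges $wu,ua,bv,vw'$ have length $K+1$, and $F_{ab}=\{i,i'\}$ with $i<i'$. The sets $F_{ua},F_{ab},F_{bv}$ are disjoint. Let $U$ be their union.
2. For some $j,l$ and some $k\notin U$, we have $F_{ay_j}=F_{bz_l}=\{k\}$ and $F_{y_jy'_j}=\{i\}$. No other edge of the gadget outside its spine flips a sample in $U$.

The probability of the first condition has a positive limit. Given the flip sets on the spine, the events in the second condition are disjoint for different $j$. Put $\rho=1-1/n$. Their total probability is
$$n\cdot\frac{\rho^{n-1}}n\cdot\Bigl(1-\frac{|U|}n\Bigr)\rho^{n-1}\cdot\rho^{(3n-2)|U|}\cdot\Bigl[1-\Bigl(1-\frac{\rho^{\,n-|U|-1}}n\Bigr)^{n}\Bigr].$$
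This also has a positive limit, since $|U|=2K+4$. The gadgets are therefore good independently, each with probability at least an absolute constant $\kappa>0$.

*A forced detour.* Let $\Pi$ be the path in $\hat T$ between the ends of the spine. Measure its length by summing $d$ over its edges.

In a good gadget, no edge of $\hat T$ joins opposite sides of $u$ in $T_0$, because its fringe would contain an edge of length $K+1$. The same holds at $v$. Hence $\Pi$ visits $u$ and $v$ in every good gadget, in order, and between them it stays inside that gadget.

If $x$ follows $u$ on $\Pi$, then $d(u,x)=d(u,a)+d(a,x)$. Fact 2.1, applied to the walk $u,a,x$, forces $d(a,x)=0$. Similarly, the vertex $x'$ preceding $v$ has $d(b,x')=0$.

Relative to $a$, the flip sets of $a,y_j,y'_j,z_l,b$ are
$$\varnothing,\quad\{k\},\quad\{k,i\},\quad\{k,i,i'\},\quad\{i,i'\}.$$
By Fact 2.1, every edge of $\Pi$ between $x$ and $x'$ therefore has $d\le1$. This portion of $\Pi$ has even length. It could have length two only by visiting a vertex with set $\{i\}$ or $\{i'\}$, and condition 2 excludes such vertices. Its length is thus at least four. So between $u$ and $v$, the path $\Pi$ is longer than the spine by at least two.

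*Adding the detours.* With high probability, the following all hold:

- At least $\kappa n/2$ gadgets are good.
- Every run of $\lceil\ln^2n\rceil$ gadgets contains a good one.
- The spine has total length at least $5n-n^{2/3}$.

Remove from the spine the section between $u$ and $v$ in each good gadget. Each remaining section $A$ has at most $C\ln^2n$ edges. By the triangle inequality and (1), the corresponding portion of $\Pi$ has length at least $\ell(A)-2r(A)$.

The sum of $r(A)$ over these sections is at most the sum of $|F_e\cap F_{e'}|$ over distinct spine edges within $C\ln^2n$ positions of one another. The latter has expectation $O(\ln^2n)$, so it is at most $\sqrt n$ with high probability.

It follows that $\Pi$ has length at least $(5+\kappa/2)n$, for every $\hat T$. The fitted correlation across $\Pi$ is at most $\exp(-10-\kappa)$. Comparison with (9) proves the theorem. ∎

**Corollary 4.2.** *Let $p\ge C$, $\beta\ge1$ and $\eta\le c$. With any tie-breaking rule, including a randomized or data-dependent one, the Chow–Liu estimator needs more than $\min\{B,\sqrt p/2\}$ samples to have loss at most $\eta$ with probability $3/4$ throughout $\mathcal P(p,\beta)$.*

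*Proof.* Theorem 4.1 covers $n\ge C\ln p$. For small $\eta$, the minimax lower bound quoted in Section 3.4 covers all smaller $n$. ∎

Restricting the likelihood to $|\theta_e|\le\beta$ does not help. The maximized log-likelihood of an edge is still a strictly increasing function of $|\hat\mu_e|$, and such a transformation preserves the set of optimal spanning trees [8, Corollary 2.3]. The restriction can only decrease the magnitudes of the fitted correlations, which are already too small in both constructions.

## 5. Conclusion

The dependence of the Chow–Liu estimator on the interaction strength persists when the model is correctly specified. For unrestricted interactions and a fixed small $\eta$, order $p$ samples are necessary and sufficient for all maximum likelihood trees to predict accurately. No tie-breaking rule reduces this below order $\sqrt p$, although order $\ln p$ samples suffice for the algorithm of [3].

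We have not optimized the constants, and the loss guaranteed by Theorem 4.1 is numerically very small. The exact exponent of $p$ under the most favourable tie-breaking rule remains open; our results place it between $1/2$ and $1$.

## Appendix A. Proofs of the preliminary lemmas

### A.1. Proof of Lemma 2.2

There are $O(p^3)$ inequalities. Each follows from Bernstein's inequality, with a failure probability small enough for a union bound once $C_0$ is large.

Part (a) concerns an average of signs. For (b), let $Z_g$ be the product of the variables at the ends of $g$. Then $\hat\mu_e-\hat\mu_{uv}$ is the sample mean of $Z_e(1-\prod_{g\in\pi\setminus e}Z_g)$. This variable is bounded by two in absolute value, has mean $\mu_e(1-\omega)$, and has second moment $2(1-\omega)$.

In (c), $\ell(A)$ is a sum of independent indicators with total mean $nq(A)$. In (d), expand the sum over both edges and samples. The terms are independent, centred and bounded by $4/n$, with total variance at most $16q(\pi)/n$. ∎

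### A.2. Proof of Lemma 2.3

Visibility and Lemma 2.2(a) give $\mu_f\ge10C_0\varepsilon$. Every edge of $\pi(f)$ has correlation at least $\mu_f$. The empirical correlations of $f$ and of these edges are therefore positive. Fact 2.1 gives $\hat\mu_f\ge\hat\mu_e$, and hence
$$\mu_e-C_0\varepsilon\le\hat\mu_e\le\hat\mu_f\le\mu_f+C_0\varepsilon\le\mu_e+C_0\varepsilon .$$
By Lemma 2.2(b),
$$\mu_e(1-\omega_f)\le C_0\bigl(\varepsilon\sqrt{1-\omega_f}+\varepsilon^2\bigr).$$
One of the two terms on the right is at least half the left side. In either case $1-\omega_f\le4C_0^2\varepsilon^2/\mu_e^2$.

If $\mu_e>1/2$, then $1-\omega_f\le16C_0^2\varepsilon^2<\varepsilon$, so the fringe edges are strong. Also $q(\pi(f)\setminus e)\le-\frac12\ln\omega_f\le1-\omega_f$. Lemma 2.2(c) now gives $x_f\le C\ln p$. ∎

### A.3. Proof of Lemma 2.4

Fix a path $\pi$ of $T$ and a strong edge $e\in\pi$ such that $\sigma:=q(\pi\setminus e)\le16C_0^2\varepsilon^2$. Let $Y_i$ be the number of edges of $\pi$ that flip sample $i$. Then $r(\pi)=\sum_i(Y_i-1)_+$, and the $Y_i$ are independent. A union bound over sets of $j+1$ edges gives
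$$\Pr(Y_i\ge j+1)\le(q_e+\sigma)\sigma^j\le\varepsilon\sigma^j .$$
Put $\zeta=n^{1/4}$. Since $\varepsilon^2\le3(\ln n)/n$, for large $n$ we have $\zeta\sigma\le1/2$ and
$$\mathbb E\,\zeta^{r(\pi)}\le(1+2\varepsilon\zeta\sigma)^n\le\exp\bigl(Cn^{-1/4}\ln^{3/2}n\bigr)\le2 .$$
Thus $\Pr(r(\pi)\ge40)\le2n^{-10}$. There are at most $p^3\le n^9$ choices of $(\pi,e)$. By Lemma 2.3, they include the path and core of every visible edge with a strong core. Inequality (2) completes the proof. ∎

### A.4. Proof of Lemma 2.5

Suppose distinct visible edges $f=uv$ and $f'=u'v'$ have the same core $e$, with $u$ and $u'$ on the same side of $e$. Their fringes contain walks from $u$ to $u'$ and from $v$ to $v'$. We claim that every fringe edge has empirical correlation strictly greater than both $\hat\mu_f$ and $\hat\mu_{f'}$.

If $e$ is weak, the claim follows from $\frac{24}{25}-C_0\varepsilon>\frac12+C_0\varepsilon$.

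Otherwise put $x=\max\{x_f,x_{f'}\}$. Fringe edges have length at most $x$, whereas $d(u,v)$ and $d(u',v')$ are at least $\ell_e-x$. It therefore suffices that $\ell_e>2x$. For a strong edge with $\ell_e>2K$, this is Lemma 2.4. For a medium edge, Lemmas 2.3 and 2.2(c) give
$$x\le C\ln p,\qquad\ell_e\ge\Bigl(\frac1{4\varepsilon}-C_0\Bigr)\ln p .$$
For small $\varepsilon$, the length $\ell_e$ exceeds both $2x$ and $2K$. This proves the claim.

By Fact 2.1, the paths in $\hat T$ from $u$ to $u'$ and from $v$ to $v'$ avoid $f$ and $f'$. Together with $f'$, they connect the endpoints of $f$ without using $f$, which is impossible in a tree. ∎
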